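# Amplified Model Aggregation for Heterogeneous Convex Federated Learning: Analysis and Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-driven federated learning (FL), clients with different data complete different numbers of stochastic gradient descent (SGD) iterations before each deadline, and their models drift. The usual remedy changes the update that clients run. We show that, for a convex global loss, aggregation alone can do nearly as well. Suppose that the local losses are $L$-smooth, their gradients are within $\zeta$ of the global gradient, and the global Hessian is $Q$-Lipschitz. Suppose also that iteration counts are independent of the samples and known within a factor of two. We construct a server rule for unmodified SGD clients whose error after $T\ge\operatorname{polylog}H$ intervals is

$$
O\big(D\sqrt{\mathcal V}\big)+\tilde O\Big(\frac{LD^2}{HT^2}+\min\Big\{\frac{LD^2}{T^2},\frac{\sqrt{Q\omega}\,D^2}{T^2},\frac{\omega D}{\sqrt T}\Big\}\Big),\qquad \omega=\zeta+\frac{\sigma}{\sqrt H}.
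$$

Here $D$ bounds the initial distance, $\sigma$ is the noise level, $H$ is the fastest client's nominal iteration count, and $\mathcal V$ is a bias–variance risk whose optimal weights we determine. Whenever $LD^2/(HT^2)$ is dominated by the minimum and $\sqrt{\mathcal V}\le LD$, no zero-respecting distributed algorithm does better by more than polylogarithmic factors, even if it modifies the clients. The key step is to amplify the residual before local training and shrink the result afterwards, which also shrinks the drift. We extend the upper bound, with constant probability, to bounded Hessian dissimilarity.

## 1 Introduction

Phones, sensors and other edge devices now hold both the data and the computing power needed to train useful models. FL exploits this by letting each client run several SGD iterations on its own data, after which a server combines the resulting models [2]. Real systems are heterogeneous in two ways: clients compute at different speeds, and their data follow different distributions.

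Several aggregation rules address unequal speeds. Ref. [3] normalizes each update by its number of iterations. Shao et al. [1] propose time-driven synchronous FL (T-SFL), in which the server aggregates at fixed deadlines, weights models by their iteration counts, and discards some of those with few iterations. Their simplified weight formula assumes identically distributed (IID) data, and they leave open the joint treatment of system and data heterogeneity. Ref. [4] optimizes the weights for unequal counts in a method with corrected local updates.

Unequal data cause client drift, since local training moves toward a local optimum. The strongest known guarantees counter drift on the client side, through proximal terms or control variates [5]–[7]. Server optimizers [8], [9] leave the clients unchanged, but their guarantees are weaker.

This raises a basic question for the design of aggregation rules: *how much is lost when only the server may be designed?* We answer it for convex global losses under Assumptions 1 and 2 below. Our contributions are the following.

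- We propose amplified model aggregation (AMA), whose clients run plain SGD. Under bounded gradient dissimilarity, its drift term is $\tilde O(\sqrt{Q\omega}D^2/T^2)$, which has no polynomial dependence on $L$ (Theorem 1).
- We prove a lower bound for all zero-respecting algorithms, including those that correct drift on the clients (Theorem 2). It matches Theorem 1 up to polylogarithmic factors when the fastest client performs enough iterations (Corollary 1).
- We find the weights that jointly account for iteration counts and gradient dissimilarity (Theorem 3). The resulting statistical term is optimal up to an absolute constant whenever it is below the trivial error $LD^2$.
- We extend the upper bound to Hessian dissimilarity, with probability $3/4$ (Theorem 4). With exact gradients, strong convexity and a Lipschitz Hessian, AMA with restarts converges linearly to the true optimum (Corollary 2).

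These are complexity results. The constants and logarithmic factors are large, and AMA needs the problem parameters.

Section 2 reviews the background. Section 3 states the model and the main bounds, and Section 4 presents the algorithm. Section 5 compares rates, and Section 6 concludes. Table 1 collects the notation.

**Table 1. Main notation**

| Notation | Meaning |
|---|---|
| $N$, $T$ | Numbers of clients and communication intervals |
| $\tau_i^t$, $\tau_i$ | Actual and nominal iteration counts of client $i$ |
| $H$ | Largest nominal count |
| $w_i^t$ | Model uploaded by client $i$ in interval $t$ |
| $F_i$, $F$ | Local and global losses |
| $\eta$, $\rho_i$ | Learning rate and aggregation weight |
| $\Vert X\Vert_{L_2}$ | $(\mathbb E\Vert X\Vert^2)^{1/2}$ |
| $C$, $c$ | Positive absolute constants, which may change between uses |

## 2 Preliminary

### 2.1 Time-Driven Synchronous FL

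There are $N\ge2$ clients, and the goal is to minimize $F=\frac1N\sum_iF_i$ over $\mathbb R^d$. In each interval, all clients start from a broadcast model and train until the deadline. Client $i$ then uploads its model $w_i^t$ and the number $\tau_i^t$ of iterations it completed [1].

### 2.2 Client Drift and Known Rates

Ref. [10] analyzes local SGD under bounded gradient dissimilarity. Refs. [11], [12] study higher-order heterogeneity, and the drift terms of [12] decay as $T^{-2/3}$ or $T^{-1/2}$. For IID data, [9] analyzes Nesterov momentum at the server. In the same setting, [13] combines local momentum with a Lipschitz Hessian, and [14] uses stochastic Hessian–vector products. Ref. [7] attains an accelerated rate under Hessian similarity by solving corrected subproblems.

The closest lower bounds are those of [15] for heterogeneous losses and [16] for IID data with a Lipschitz Hessian. Our hard instances build on both.

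## 3 Time-Driven FL with Plain Clients

### 3.1 Framework

**Definition 1 (aggregation rule).** In each interval, the server broadcasts a model and a learning rate $\eta\in(0,1/L]$, both computed from earlier uploads. Client $i$ performs $\tau_i^t$ plain SGD iterations on $F_i$ from that model and uploads the last iterate and its count. After $T$ intervals, the server outputs $\hat w$.

Clients keep no state and receive no correction vector. We compare such rules with a much larger class.

**Definition 2 (zero-respecting algorithm).** In interval $t$, client $i$ evaluates $\tau_i^t$ stochastic gradients at points of its choice. It may use its own earlier gradients and all gradients from earlier intervals. The algorithm is zero-respecting if each query, and the output, is supported on coordinates where some gradient available to it is nonzero.

This standard class [15], [16] contains FedProx, SCAFFOLD and accelerated local SGD.

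### 3.2 Performance Analysis

**Assumption 1.** The initial model is $0$. For parameters $L,D>0$, $\sigma,\zeta,\delta\ge0$ and $Q\in[0,\infty]$:

1. Each $\nabla F_i$ is $L$-Lipschitz. The $F_i$ may be non-convex.
2. $F$ is convex and has a minimizer $w^*$ with $\|w^*\|\le D$. Its Hessian is $Q$-Lipschitz in operator norm, where $Q=\infty$ imposes no condition.
3. Stochastic gradients use fresh independent samples, are unbiased for $\nabla F_i$, and have variance at most $\sigma^2$.
4. $\|\nabla F_i(w)-\nabla F(w)\|\le\zeta+\delta\|w-w^*\|$ for all $i$ and $w$.

The case $\delta=0$ is bounded gradient dissimilarity. Item 4 also holds if $\|\nabla F_i(w^*)\|\le\zeta$ and $\|\nabla^2F_i-\nabla^2F\|\le\delta$ for all $i$.

**Assumption 2.** The server knows integers $\tau_i\ge1$ with $\tau_i\le\tau_i^t\le2\tau_i$. The counts $\tau_i^t$ are fixed in advance but are revealed only at the deadlines. We number the clients so that $\tau_1=H=\max_i\tau_i$.

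Put $F^*=F(w^*)$, $\omega=\zeta+\sigma/\sqrt H$ and $J=1+\lceil\log_2H\rceil$. For weights $\rho$ summing to one, let $\Delta_\rho=\sum_i|\rho_i-1/N|$. Define

$$
\Psi(T,\omega)=\min\Big\{\frac{LD^2}{T^2},\frac{\sqrt{Q\omega}\,D^2}{T^2},\frac{\omega D}{\sqrt T}\Big\},\qquad
\mathcal V=\min_\rho\Big\{\frac{\sigma^2}{T}\sum_i\frac{\rho_i^2}{\tau_i}+\zeta^2\Delta_\rho^2\Big\}. \tag{1}
$$

The middle entry of $\Psi$ is omitted when $Q=\infty$.

**Theorem 1.** Let Assumptions 1 and 2 hold with $\delta=0$, and let $T\ge CJ^5$. Algorithm 1 is a zero-respecting aggregation rule, and

$$
\mathbb EF(\hat w)-F^*\le CD\sqrt{\mathcal V}+CJ^{10}\Big(\frac{LD^2}{HT^2}+\Psi(T,\omega)\Big). \tag{2}
$$

*Proof.* See Appendix B.

**Theorem 2.** Let $\delta=0$ and $\tau_i^t=\tau_i$. The instances below satisfy Assumption 1, and their dimension may depend on $T$ and $N$.

(a) For every zero-respecting algorithm, there is an instance with

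$$
\mathbb EF(\hat w)-F^*\ge c\min\{D\sqrt{\mathcal V},LD^2\}+\frac{c\,\Psi(T,\omega)}{\log^2(2N)}.
$$

(b) If every $F_i$ must be convex, (a) holds with $\Psi$ replaced by $\min\{\Psi,\omega D/T\}$. For $\omega>0$ and $T\ge D\sqrt{Q/\omega}$, this equals $\Psi$.

(c) If $Q=\infty$, every zero-respecting aggregation rule has error at least $cLD^2/(HT^2)$ on some instance.

*Proof.* See Appendix D.

Combining the two theorems answers the question of Section 1.

**Corollary 1.** In the setting of Theorem 1, suppose that $\sqrt{\mathcal V}\le LD$ and $LD^2/(HT^2)\le\Psi(T,\omega)$. Then AMA is minimax optimal among zero-respecting algorithms, up to a factor $O(J^{10}\log^2(2N))$.

When $Q\omega>0$, the second condition holds for all large $T$ as soon as $H\ge L/\sqrt{Q\omega}$. Note also that, in the drift term, data heterogeneity $\zeta$ plays exactly the role of the noise $\sigma/\sqrt H$.

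## 4 Amplified Model Aggregation Algorithm

### 4.1 Optimal Aggregation Weights

AMA applies the weights $\rho_i$ to updates that have been divided by their iteration counts, as in [3]. Bias–variance weighting of gradients also appears in [17].

**Theorem 3.** If $\sigma>0$, the minimizer in (1) is unique, and there are $0<\alpha_-\le\alpha_+$ such that

$$
\rho_i=\operatorname{median}\{\alpha_-\tau_i,\ 1/N,\ \alpha_+\tau_i\}. \tag{3}
$$

If $\sigma=0$, uniform weights are optimal.

*Proof.* See Appendix C.

The slowest and fastest clients thus receive weights proportional to their counts, with different slopes. Those in between keep the weight $1/N$. For IID data, the two slopes coincide.

### 4.2 Proposed Algorithm

For a step parameter $s>0$ and a center $y$, define the proximal residual

$$
r_y(x)=\nabla F(x)+(x-y)/s.
$$

An accelerated method converges at rate $D^2/(sT^2)$ if it can make this residual small. Local training alone reduces it only to about $\omega$, because drift does not shrink as the residual does.

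AMA therefore moves the center so that the current residual is amplified to a level $\Omega$ above the drift. It solves the amplified problem by local training and scales the resulting displacement back. The drift is scaled back too. The price is a nonlinearity error of relative size $Qs^2\Omega$, which allows $s\approx1/\sqrt{Q\omega}$.

The amplification step is a nonlinear form of iterative refinement [18]. The other ingredients are Halpern's anchoring [19], recursive regularization [20], and the accelerated extragradient scheme of [21].

Set

$$
\theta=\frac1{64J},\quad M=\Big\lceil\frac{20\ln(1/\theta)}{\theta^2}\Big\rceil,\quad P=(J+1)JM,\quad \gamma=\frac{LD}{HT^2},\quad \Omega=512J(\omega+40\delta D).
$$

Use the optimal weights if $\delta=0$, and uniform weights otherwise. Put

$$
v^2=\sigma^2\sum_i\rho_i^2/\tau_i,\qquad b=\zeta\Delta_\rho+\gamma,\qquad \nu=b+v/\sqrt P.
$$

The server uses four procedures.

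**Grad$(x,n)$.** Let $\Gamma=(L+\delta)(\|x\|+D)+\zeta+\sigma$. For $n$ intervals, broadcast $x$ with $\eta=\min\{1,\gamma/(2\Gamma)\}/(2HL)$. Return the mean over these intervals of $\sum_i\rho_i(x-w_i^t)/(\eta\tau_i^t)$.

**Prox$(y,\lambda)$.** Start from $x=y$. Repeat $M$ times: broadcast $x$ with $\eta=\theta^2\lambda/(4H)$, let $u=\eta\tau_1^t$, and set $x\leftarrow(\lambda w_1^t+uy)/(\lambda+u)$. Return $x$.

**Solve$(y)$.** For $j=0,\dots,J-1$, set $x\leftarrow\mathrm{Prox}(y,2^{-j}s)$ and then $y\leftarrow(x+y)/2$. Return $x$.

**Refine$(y)$.** Start from $x=y$. For $j=J,\dots,0$, do the following, and then return $x$.

1. Set $\hat r=\mathrm{Grad}(x,\lceil P/4^j\rceil)+(x-y)/s$ and $\beta=\min\{1,\|\hat r\|/\Omega\}$. If $\beta=0$, skip to the next $j$.
2. Set $y'=y-s(1/\beta-1)\hat r$ and $x'=\mathrm{Solve}(y')$.
3. If $\beta=1$ or $\|x'-x\|\le2s\Omega$, set $x\leftarrow x+\beta(x'-x)$. Otherwise discard $x'$.

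Thus Prox selects the fastest client's model, while Grad uses all clients. The algorithm runs in one of three modes, where $1/0=\infty$.

| Mode | Step$(y)$ | $\bar s$ | $\bar\nu$ |
|---|---|---|---|
| A | $\mathrm{Refine}(y)$ | $\min\{H/L,(32Q\Omega)^{-1/2},(512J\delta)^{-1}\}$ | $8\nu$ |
| B | $\mathrm{Solve}(y)$ | $H/L$ | $8\nu+\Omega$ |
| C | $y-s\,\mathrm{Grad}(y,P)$ | $1/(4L)$ | $8\nu$ |

If $\delta=0$, use mode C, A or B according as the first, second or third entry of $\Psi$ is smallest, and use B when $\omega=0$. If $\delta>0$, use mode A.

**Algorithm 1 (AMA).** Let $K=\lfloor T/(4P)\rfloor$ and $s=\min\{\bar s,D/(\bar\nu K^{3/2})\}$. Let $a_k=sk/8$, $A_k=sk(k+1)/16$ and $x_0=z_0=0$. For $k=1,\dots,K$:

1. Set $y_k=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k$. If $\delta>0$ and $\|y_k\|>39D$, stop and output $0$.
2. Set $x_k=\mathrm{Step}(y_k)$.
3. Let $z_k$ be the projection of $z_{k-1}-a_k\mathrm{Grad}(x_k,P)$ onto $\{\|z\|\le D\}$.

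Output $\hat w=x_K$.

### 4.3 Convergence Analysis

The next lemma shows that plain local training implements a long proximal step. In mode A, its error no longer contains $\omega$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $s\le\bar s$. Suppose either that $\delta=0$, or that the mode is A and $\|y\|\le39D$. Then $x=\mathrm{Step}(y)$ uses at most $3P$ intervals and satisfies

$$
\|r_y(x)\|_{L_2}\le\tfrac13\|\nabla F(x)\|_{L_2}+\bar\nu. \tag{4}
$$

*Proof.* See Appendix A.

It also covers dissimilarity that grows with the distance to the optimum. Put

$$
L_{\rm eff}=L/H+\delta+\sqrt{Q(\omega+\delta D)}.
$$

**Theorem 4.** Let Assumptions 1 and 2 hold with $\delta>0$ and $Q<\infty$, and let $T\ge CJ^5$. With probability at least $3/4$,

$$
F(\hat w)-F^*\le\frac{C\sigma D}{N}\sqrt{\frac1T\sum_i\frac1{\tau_i}}+CJ^{10}\frac{L_{\rm eff}D^2}{T^2}.
$$

**Corollary 2.** Let Assumptions 1 and 2 hold with $\sigma=0$, $\delta\ge0$ and $Q<\infty$, and let $F$ be $\mu$-strongly convex. For $\epsilon\le D/2$, AMA with restarts reaches $\|\hat w-w^*\|\le\epsilon$ within

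$$
O\big(J^5(1+\sqrt{L_{\rm eff}/\mu})\log(D/\epsilon)\big)
$$

intervals.

*Proofs.* See Appendix B.

## 5 Comparison with Existing Results

We report no experiments and compare the guarantees instead.

### 5.1 Equal Iteration Counts

Table 2 omits logarithms, the statistical term, and terms proportional to $1/H$. The bounds from [10], [12] assume convex local losses and need only a mean-square bound on dissimilarity.

**Table 2. Remaining error terms for $\tau_i=H$**

| Method | Setting | Error term |
|---|---|---|
| Accelerated minibatch SGD (see [16]) | Any data | $LD^2/T^2$ |
| Local SGD [10], [12] | Dissimilarity $\zeta$ | $\min\{(L\omega^2D^4/T^2)^{1/3},\ \omega D/\sqrt T\}$ |
| Server momentum [9] | IID | $(L\omega^2D^4/(NT^3))^{1/3}+(L\omega D^3)^{1/2}/T^{5/4}$ |
| Local momentum [13] | IID, finite $Q$ | $(L\omega^2D^4/(NT^3))^{1/3}+(Q\omega^2D^5/T^4)^{1/3}$ |
| AMA | Dissimilarity $\zeta$, any $Q$ | $\Psi(T,\omega)$ |

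The quantity $\Psi$ is at most any weighted geometric mean of its three entries, so it is never larger than the other rows.

If every local Hessian is $Q$-Lipschitz, bounded gradient dissimilarity forces Hessian dissimilarity $O(\sqrt{Q\zeta})$. With exact gradients, corrected methods such as [7] can then reach the same order as AMA. Theorem 1 needs neither the correction nor Lipschitz local Hessians.

### 5.2 Unequal Iteration Counts

Suppose that half of the clients perform $H$ iterations and the others $H/r$, with $r\ge1$. Giving total weight $\frac12+\epsilon$ to the fast half in (1), and separating the cases $\epsilon\le\frac14$ and $\epsilon>\frac14$, yields

$$
\mathcal V\asymp\frac{\sigma^2}{NHT}+\min\Big\{\zeta^2,\frac{r\sigma^2}{NHT}\Big\}.
$$

Discarding the slow half is therefore order-optimal for the statistical term only while $\zeta^2\lesssim r\sigma^2/(NHT)$. For non-IID data, this eventually fails as $T$ grows.

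## 6 Conclusion

We have shown that aggregation of plain SGD models is nearly minimax optimal for convex time-driven FL under bounded gradient dissimilarity, in the regime of Corollary 1. We have also determined the weights that balance unequal speeds against unequal data.

Three questions remain. First, the overhead $J^{10}$ and the need to know the parameters should be reduced before the method is used in practice. Second, we have not proved that Theorem 4 is tight, or that the term $LD^2/(HT^2)$ is necessary for finite $Q$. Third, non-convex global losses require a different argument.

## References

[1] Y. Shao et al., "Robust model aggregation for heterogeneous federated learning: Analysis and optimizations," arXiv:2405.06993, 2024.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] J. Wang et al., "Tackling the objective inconsistency problem in heterogeneous federated optimization," NeurIPS, 2020.

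[4] D. Pasechnyuk-Vilensky and M. Takáč, "Heterogeneous-horizon exact-weight local SGD," arXiv:2604.24463, 2026.

[5] T. Li et al., "Federated optimization in heterogeneous networks," MLSys, 2020.

[6] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[7] D. Kovalev et al., "Optimal gradient sliding and its application to optimal distributed optimization under similarity," NeurIPS, 2022.

[8] S. Reddi et al., "Adaptive federated optimization," ICLR, 2021.

[9] A. Khaled et al., "Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration," arXiv:2509.10439, 2025.

[10] B. Woodworth, K. K. Patel and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," NeurIPS, 2020.

[11] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," COLT, 2024.

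[12] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[13] H. Yuan and T. Ma, "Federated accelerated stochastic gradient descent," NeurIPS, 2020.

[14] B. Bullins et al., "A stochastic Newton algorithm for distributed convex optimization," NeurIPS, 2021.

[15] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[16] B. Woodworth, B. Bullins, O. Shamir and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," COLT, 2021.

[17] E. M. Chayti et al., "Linear speedup in personalized collaborative learning," arXiv:2111.05968, 2021.

[18] J. H. Wilkinson, *Rounding Errors in Algebraic Processes*, 1963.

[19] B. Halpern, "Fixed points of nonexpanding maps," Bull. Amer. Math. Soc., 1967.

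[20] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," NeurIPS, 2018.

[21] R. Monteiro and B. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," SIAM J. Optim., 2013.

[22] D. Donoho, "Statistical estimation and optimal recovery," Ann. Statist., 1994.

[23] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

## Appendix A: Proof of Lemma 1

Each procedure is analyzed conditionally on the past, so its inputs are deterministic.

Let $p_\lambda(y)$ minimize $F(x)+\|x-y\|^2/(2\lambda)$. Then $p=p_\lambda(y)$ is characterized by $y=p+\lambda\nabla F(p)$. We use the standard facts that $p_\lambda$ and $I-p_\lambda$ are nonexpansive, as is $I-\eta\nabla F$ for $\eta\le1/L$. Both $p_\lambda$ and $I-\eta\nabla F$ fix $w^*$.

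For $p=p_s(y)$ and $g=\nabla F(p)$, we have $r_y(x)=(\nabla F(x)-g)+(x-p)/s$. Monotonicity and smoothness of $\nabla F$ give

$$
\|\nabla F(x)-g\|\le\|r_y(x)\|\le(L+1/s)\|x-p\|,\qquad \|x'-x\|\le s\|r_y(x')-r_y(x)\|. \tag{5}
$$

**Lemma 2.** $\mathrm{Grad}(x,n)=\nabla F(x)+\xi+\xi'$, where $\mathbb E\xi=0$, $\|\xi\|_{L_2}\le v/\sqrt n$ and $\|\xi'\|_{L_2}\le b$.

*Proof.* Each normalized update is the mean of a client's stochastic gradients. Let $\xi$ be the weighted sum of their noises. These are orthogonal martingale differences, so $\mathbb E\|\xi\|^2\le v^2/n$.

Let $d_h$ be the $L_2$ distance from $x$ of a client's $h$-th iterate. Since $\|\nabla F_i(x)\|+\sigma\le\Gamma$, we have $d_{h+1}\le(1+\eta L)d_h+\eta\Gamma$. As $h\le2H$ and $2H\eta L\le1$, this gives $d_h\le4H\eta\Gamma$. The weights are positive, so replacing every iterate by $x$ changes the weighted mean of exact gradients by at most $4HL\eta\Gamma\le\gamma$ in $L_2$.

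Finally,

$$
\sum_i\rho_i\nabla F_i(x)-\nabla F(x)=\sum_i(\rho_i-1/N)(\nabla F_i(x)-\nabla F(x)).
$$

This has norm at most $\zeta\Delta_\rho$ if $\delta=0$, and it vanishes for uniform weights. ∎

**Lemma 3.** Let client 1 run $\tau\ge H$ iterations from $x$ with $\eta\le1/L$, ending at $w$. Let $u=\eta\tau$, and suppose $\delta u\le1/2$. Let $G(x)$ be the result of $\tau$ exact gradient steps on $F$ from $x$. Then, for every $p$,

$$
\|w-G(x)\|_{L_2}\le2u(\omega+\delta\|x-w^*\|), \tag{6}
$$

$$
\|G(x)-p+u\nabla F(p)\|^2\le\|x-p\|^2+u^2\|\nabla F(p)\|^2. \tag{7}
$$

*Proof.* The exact iterates $\bar w_h$ stay within $\|x-w^*\|$ of $w^*$. Put $\zeta'=\zeta+\delta\|x-w^*\|$, and let $d_h$ be the $L_2$ distance between the two trajectories. Nonexpansiveness and unbiasedness give

$$
d_{h+1}^2\le\big((1+\eta\delta)d_h+\eta\zeta'\big)^2+\eta^2\sigma^2.
$$

By induction, $d_h\le(1+\eta\delta)^h\eta(h\zeta'+\sqrt h\,\sigma)$. Since $e^{1/2}<2$ and $\tau\ge H$, (6) follows.

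Each exact step decreases $F$ and satisfies

$$
\|\bar w_{h+1}-p\|^2\le\|\bar w_h-p\|^2-2\eta(F(\bar w_{h+1})-F(p)).
$$

Summing and using convexity at $p$, we get $\|G(x)-p\|^2\le\|x-p\|^2-2u\langle\nabla F(p),G(x)-p\rangle$. Completing the square gives (7). ∎

**Lemma 4.** Let $\lambda\le H/L$ and $\lambda\delta\le1/8$. With $p=p_\lambda(y)$,

$$
\|\mathrm{Prox}(y,\lambda)-p\|_{L_2}\le\lambda\big(\theta\|\nabla F(p)\|+8\omega+8\delta\|p-w^*\|\big).
$$

*Proof.* Put $Y=\|y-p\|=\lambda\|\nabla F(p)\|$ and $\omega'=\omega+\delta\|p-w^*\|$. In each repetition, $\eta\le1/L$ and $\vartheta=u/\lambda\in[\theta^2/4,\theta^2/2]$. The update satisfies

$$
(1+\vartheta)(x^+-p)=w_1^t-p+u\nabla F(p).
$$

Let $e$ and $e^+$ be the $L_2$ distances of $x$ and $x^+$ from $p$. By Lemma 3,

$$
(1+\vartheta)e^+\le\sqrt{e^2+\vartheta^2Y^2}+2\vartheta\lambda\omega'+2\vartheta\lambda\delta e.
$$

Let $E=\max\{e,\theta Y,8\lambda\omega'\}$. If $E=0$, then $e^+=0$. Otherwise the square root is at most $E+\vartheta^2Y^2/(2E)\le E+\vartheta E/4$, and each other term is at most $\vartheta E/4$. Hence

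$$
e^+\le\frac{1+3\vartheta/4}{1+\vartheta}E\le(1-\theta^2/20)E.
$$

Initially $e=Y$, and $(1-\theta^2/20)^M\le\theta$. After $M$ repetitions, $e\le\max\{\theta Y,8\lambda\omega'\}$. ∎

**Lemma 5.** Let $s\le H/L$ and $s\delta\le1/(512J)$. With $p=p_s(y)$ and $g=\nabla F(p)$,

$$
\|r_y(\mathrm{Solve}(y))\|_{L_2}\le\tfrac1{16}\|g\|+32J(\omega+\delta\|y-w^*\|).
$$

*Proof.* At stage $j$, let $y_j$ be the center, $x_j$ the output and $\lambda_j=2^{-j}s$. Put $p_j=p_{\lambda_j}(y_j)$ and $g_j=\nabla F(p_j)$.

Since $(y_j+p_j)/2=p_j+\lambda_{j+1}g_j$, the point $p_j$ equals $p_{\lambda_{j+1}}((y_j+p_j)/2)$. The actual next center differs from $(y_j+p_j)/2$ by $(x_j-p_j)/2$. Nonexpansiveness gives

$$
\|p_{j+1}-p_j\|\le\tfrac12\|x_j-p_j\|,\qquad \|g_{j+1}-g_j\|\le\|x_j-p_j\|/\lambda_j.
$$

Let $\epsilon_j=\|x_j-p_j\|_{L_2}/\lambda_j$ and $S_j=\sum_{k<j}\epsilon_k$. Then $\|g_j-g\|_{L_2}\le S_j$ and $\|p_j-p\|_{L_2}\le sS_j$. Put $\omega'=\omega+\delta\|y-w^*\|$, and note that $\|p-w^*\|\le\|y-w^*\|$. Lemma 4 yields

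$$
\epsilon_j\le\theta\|g\|+8\omega'+(\theta+8\delta s)S_j.
$$

Because $J(\theta+8\delta s)\le1/2$, summation gives $S_J\le2J(\theta\|g\|+8\omega')$.

At the last stage, $L\lambda_{J-1}\le1$. The output $x$ therefore satisfies $\|\nabla F(x)-g\|_{L_2}\le S_J$ and $\|x-p\|_{L_2}\le sS_J$. Its residual is at most $2S_J$ in $L_2$. ∎

*Proof of Lemma 1.* Let $g=\nabla F(p_s(y))$.

**Mode A.** Consider one iteration of Refine. Put $r=r_y(x)$ and $e=\hat r-r$, and let $r^+$ be the residual after the iteration. If $\beta=0$, then $\|r^+\|=\|e\|$, so (9) below holds with $r'=0$. Otherwise put $r'=r_{y'}(x')$.

We have $\|y'-y\|\le s\Omega$, and hence $\|\nabla F(p_s(y'))-g\|\le\Omega$. Also $32J(\omega+\delta\|y-w^*\|)\le\Omega/16$ and $32J\delta s\le1/16$. By Lemma 5, conditionally on $x$ and $\hat r$,

$$
\|r'\|_{L_2}\le(\|g\|+3\Omega)/16. \tag{8}
$$

We claim that every outcome satisfies

$$
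\|r^+\|\le2\|e\|+\beta\big(\|r'\|+\Omega/16\big). \tag{9}
$$

If $\beta=1$, then $y'=y$ and $r^+=r'$, so the claim holds. Let $0<\beta<1$. Then $\|\hat r\|=\beta\Omega$ and $r_y(x')=r'-(1/\beta-1)\hat r$. There are two cases.

*The model is accepted.* Expand $\nabla F(x)$ and $\nabla F(x')$ around $x^+=x+\beta(x'-x)$. The linear terms cancel, so

$$
\nabla F(x^+)=(1-\beta)\nabla F(x)+\beta\nabla F(x')+q,\qquad \|q\|\le\tfrac Q2\beta(1-\beta)\|x'-x\|^2.
$$

The acceptance test and the choice of $\bar s$ give $\|q\|\le2Qs^2\Omega^2\beta\le\beta\Omega/16$. Moreover,

$$
r^+=(1-\beta)r+\beta r_y(x')+q=-(1-\beta)e+\beta r'+q.
$$

This proves (9).

*The model is discarded.* By (5),

$$
2s\Omega<\|x'-x\|\le s\|r'-\hat r/\beta+e\|\le s(\|r'\|+\Omega+\|e\|).
$$

Thus $\Omega<\|r'\|+\|e\|$, and $\|r^+\|=\|r\|\le\beta\Omega+\|e\|\le\beta\|r'\|+2\|e\|$. This proves (9) again.

The factor $\beta$ is fixed before Solve is called. It satisfies $\beta\le1$ and $\beta\Omega\le\|r\|+\|e\|$. Combining (8) and (9),

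$$
\|r^+\|_{L_2}\le\tfrac14\|r\|_{L_2}+\tfrac1{16}\|g\|+3\|e\|_{L_2}.
$$

At index $j$, Lemma 2 gives $\|e\|_{L_2}\le b+2^jv/\sqrt P$, and $j$ further iterations follow. By (5), the initial residual is at most $(H+1)\|g\|\le2^J\|g\|$. The final residual therefore satisfies

$$
\|r\|_{L_2}\le\big(\tfrac18+\tfrac1{12}\big)\|g\|+3\sum_{j\ge0}4^{-j}\Big(b+\frac{2^jv}{\sqrt P}\Big)\le\tfrac14\|g\|+6\nu.
$$

By (5), $\|g\|\le\|\nabla F(x)\|+\|r\|$, and (4) follows. Solve uses at most $P$ intervals in total, and Grad uses at most $\frac43P+J+1\le2P$.

**Mode B.** Lemma 5 gives $\|r\|_{L_2}\le(\|g\|+\Omega)/16$. The same bound on $\|g\|$ yields (4).

**Mode C.** Here $r=\nabla F(x)-\mathrm{Grad}(y,P)$ and $x-y=s(r-\nabla F(x))$. Since $Ls\le1/4$, we get $\|r\|_{L_2}\le\nu+\frac14(\|r\|_{L_2}+\|\nabla F(x)\|_{L_2})$, which gives (4).

Modes B and C each use at most $P$ intervals. ∎

## Appendix B: Proofs of Theorems 1 and 4 and Corollary 2

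Since $P=O(J^4\log(2J))$, we may assume $T\ge4P$. Then $K\ge T/(8P)$, and the algorithm uses at most $T$ intervals. All broadcasts and the output are linear combinations of earlier gradients, so it is zero-respecting.

Write $g_k=\nabla F(x_k)$ and $r_k=r_{y_k}(x_k)$, and define

$$
\Phi_k=A_k(F(x_k)-F^*)+\tfrac12\|z_k-w^*\|^2.
$$

By convexity and $A_k=A_{k-1}+a_k$, the first term of $\Phi$ increases in step $k$ by at most

$$
A_k\langle g_k,x_k-y_k\rangle+a_k\langle g_k,z_{k-1}-w^*\rangle.
$$

Since $x_k-y_k=s(r_k-g_k)$, the first inner product is at most $\frac s2(\|r_k\|^2-\|g_k\|^2)$.

We have $\|z_{k-1}-w^*\|\le2D$, and the projection does not increase the distance to $w^*$. By Lemma 2, given the history up to $x_k$, the second term of $\Phi$ increases in expectation by at most

$$
-a_k\langle g_k,z_{k-1}-w^*\rangle+2a_kbD+a_k^2(\|g_k\|^2+\nu^2).
$$

Let $\mathbb E_k$ condition on the history before step $k$. Lemma 1 gives

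$$
\mathbb E_k\|r_k\|^2\le\tfrac14\mathbb E_k\|g_k\|^2+2\bar\nu^2. \tag{10}
$$

Using $a_k^2\le sA_k/4$ and $\nu\le\bar\nu$, we obtain

$$
\mathbb E_k\Phi_k\le\Phi_{k-1}-\tfrac18sA_k\mathbb E_k\|g_k\|^2+2sA_k\bar\nu^2+2a_kbD.
$$

If the algorithm stops early, freeze $\Phi$ and let sums run over the executed steps. Then

$$
\mathbb E\Phi_K+\frac s8\,\mathbb E\sum_kA_k\|g_k\|^2\le\frac{D^2}2+2sKA_K\bar\nu^2+2A_KbD. \tag{11}
$$

**Theorem 1.** There is no early stop. Divide (11) by $A_K\ge sK^2/16$ and insert the value of $s$:

$$
\mathbb EF(\hat w)-F^*\le\frac{8D^2}{\bar sK^2}+\frac{10\bar\nu D}{\sqrt K}+2bD.
$$

Since $PK\ge T/8$, we have $b+\nu/\sqrt K\le C(\sqrt{\mathcal V}+\gamma)$. The remaining terms are at most a constant times

$$
\text{A: }\ P^2\Big(\frac LH+\sqrt{JQ\omega}\Big)\frac{D^2}{T^2},\qquad
\text{B: }\ \frac{P^2LD^2}{HT^2}+\frac{J\sqrt P\,\omega D}{\sqrt T},\qquad
\text{C: }\ \frac{P^2LD^2}{T^2}.
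$$

Now $\gamma D=LD^2/(HT^2)$ and $JP^2\le CJ^{10}$, so the choice of mode gives (2). ∎

**Theorem 4.** Here $b=\gamma\le D/(sK^2)$, $A_K\le sK^2/8$ and $s^2K^3\bar\nu^2\le D^2$. The right side of (11) is therefore at most $D^2$.

Let $W=\sum_kA_k\|x_k-y_k\|^2/s$. We have $\|x_k-y_k\|^2\le2s^2(\|r_k\|^2+\|g_k\|^2)$, so (10) and (11) give $\mathbb EW\le21D^2$. For every executed step,

$$
A_kx_k=\sum_{j\le k}a_jz_{j-1}+\sum_{j\le k}A_j(x_j-y_j).
$$

By Cauchy–Schwarz, $\|x_k\|\le D+\sqrt{Wsk/A_k}\le D+\sqrt{8W}$.

By Markov's inequality, with probability at least $3/4$, both $W\le168D^2$ and $\Phi_K\le8D^2$. On this event $\|x_k\|\le38D$ for every executed step, so the algorithm never stops early. Hence

$$
F(\hat w)-F^*\le\frac{8D^2}{A_K}\le128\Big(\frac{D^2}{\bar sK^2}+\frac{\bar\nu D}{\sqrt K}\Big).
$$

It remains to insert $1/\bar s\le CJL_{\rm eff}$ and $v^2=\sigma^2N^{-2}\sum_i1/\tau_i$. ∎

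**Corollary 2.** For $\sigma=0$, the run is deterministic. Theorem 1 or 4 bounds its error by $CJ^{10}L_{\rm eff}D^2/T^2$. Taking $T=CJ^5(1+\sqrt{L_{\rm eff}/\mu})$, with $C$ large enough, makes this at most $\mu D^2/8$. Then $\|\hat w-w^*\|\le D/2$. Move the origin to $\hat w$, halve $D$, and repeat. ∎

## Appendix C: Proof of Theorem 3

For $\sigma=0$, uniform weights give the value zero. For $\sigma>0$, the objective in (1) is strictly convex and coercive. At its minimizer, there are a multiplier $\lambda$ and subgradients $s_i\in[-1,1]$ of $|\cdot|$ at $\rho_i-1/N$ such that

$$
q_i:=\frac{\sigma^2\rho_i}{T\tau_i}=\lambda-\zeta^2\Delta_\rho s_i. \tag{12}
$$

Put $\alpha_\pm=T(\lambda\pm\zeta^2\Delta_\rho)/\sigma^2$. If $\rho_i>1/N$, then $\rho_i=\alpha_-\tau_i$. If $\rho_i<1/N$, then $\rho_i=\alpha_+\tau_i$. Otherwise $\alpha_-\tau_i\le1/N\le\alpha_+\tau_i$. This proves (3).

If some $\rho_i>1/N$, then $\alpha_->0$. If not, all weights equal $1/N$ and $\Delta_\rho=0$, so (12) again gives $\alpha_->0$. ∎

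## Appendix D: Proof of Theorem 2

The function $\Psi(T,\cdot)$ is concave and nonnegative, so $\Psi(T,\omega)\le\Psi(T,\zeta)+\Psi(T,\sigma/\sqrt H)$. For (a), it thus suffices to treat the statistical term and these two terms separately. We skip any term that vanishes.

### D.1 Statistical Term

We use a hardest one-dimensional subproblem, in the spirit of [22]. By (12),

$$
\frac1N\sum_iq_i=\sum_i\rho_iq_i-\sum_i(\rho_i-1/N)q_i=\frac{\sigma^2}T\sum_i\frac{\rho_i^2}{\tau_i}+\zeta^2\Delta_\rho^2=\mathcal V.
$$

Also $|q_i-\mathcal V|\le2\zeta^2\Delta_\rho\le2\zeta\sqrt{\mathcal V}$. Let $\kappa=\min\{1/2,LD/\sqrt{\mathcal V}\}$, and consider the two instances

$$
F_i^\pm(w)=\frac{\kappa\sqrt{\mathcal V}}{2D}w^2\mp\frac{\kappa q_i}{\sqrt{\mathcal V}}w
$$

with Gaussian gradient noise of variance $\sigma^2$. They satisfy Assumption 1, and their minimizers are $\pm D$.

For any algorithm, the Kullback–Leibler divergence between the two transcripts is

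$$
\sum_i\frac{2T\tau_i\kappa^2q_i^2}{\sigma^2\mathcal V}\le2\kappa^2\le\frac12.
$$

By Pinsker's inequality, on one of the instances the output has the wrong sign, or is zero, with probability at least $1/4$. Such an output has error at least $\kappa D\sqrt{\mathcal V}/2$.

### D.2 A Chain Function

We use a chain of the type in [16]. Let $\psi$ be even, convex and differentiable, with $\psi(0)=0$. For an integer $m\ge1$, put $n=2m$, $\varepsilon=D/n^{3/2}$ and $x_{n+1}=0$. With $d_k=x_k-x_{k+1}$, define

$$
f(x)=\sum_{k=1}^n\psi(d_k)-\psi'(\varepsilon)x_1=\sum_{k=1}^n\big(\psi(d_k)-\psi'(\varepsilon)d_k\big).
$$

A minimizer has $d_k=\varepsilon$ for all $k$, and its norm is at most $D$. Let $B(\varepsilon)=\varepsilon\psi'(\varepsilon)-\psi(\varepsilon)$. Each summand has minimum $-B(\varepsilon)$. Hence every $x$ supported on the first $m$ coordinates has

$$
f(x)-f^*\ge mB(\varepsilon). \tag{13}
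$$

Take $\psi(d)=\ell a^2(\sqrt{1+d^2/a^2}-1)$. Then

$$
|\psi'(d)|\le\ell\min\{a,|d|\},\qquad 0\le\psi''\le\ell,\qquad |\psi'''|\le\ell/a.
$$

So $f$ is $4\ell$-smooth, with an $(8\ell/a)$-Lipschitz Hessian. For $0\le\varepsilon\le a$, we have $B(\varepsilon)=\int_0^\varepsilon u\psi''(u)\,du\ge\ell\varepsilon^2/6$.

Given a level $\omega_0>0$, choose

$$
\ell=c_1\min\{L,\sqrt{Q\omega_0},\omega_0m^{3/2}/D\},\qquad a=c_2\omega_0/\ell,
$$

where $c_2\le1$ is a small constant and $c_1$ is small in terms of $c_2$. Then $f$ satisfies the smoothness conditions and $\varepsilon\le a$. The gap in (13) is at least

$$
\frac{\ell D^2}{48m^2}=c\,\Psi(m,\omega_0).
$$

### D.3 Data Heterogeneity

Take $\omega_0=\zeta$, $m=T+1$ and exact gradients. Set $c_{i,k}=1$ when $i\equiv k\pmod2$. Give the remaining $c_{i,k}$ a common value for each $k$, so that $\sum_ic_{i,k}=0$. Then $|c_{i,k}|\le2$.

Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. We use it as a gate on the tail $x_{>k}$, an idea related to the smoothed progress indicators of [23]. Define $F_i=f+h_i$, where

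$$
h_i(x)=\sum_{k<n}c_{i,k}\,\psi'(x_k)\,x_{k+1}\,\chi(\|x_{>k}\|^2/a^2).
$$

The average of the $F_i$ is $f$. We claim that

$$
\|\nabla h_i\|\le C\ell a,\qquad \|\nabla^2h_i\|\le C\ell. \tag{14}
$$

By scaling, assume $\ell=a=1$. Fix $x$ and a unit direction $z$. Let $k_0$ be the least $k$ with $\|x_{>k}\|\le1$. Terms with $k<k_0$ vanish near $x$. For $k\ge k_0$, the gate and its first two directional derivatives are bounded by $C$, and

$$
\sum_{k\ge k_0}x_{k+1}^2\le1,\qquad\sum_{k\ge k_0}\psi'(x_k)^2\le2.
$$

The product $\psi'(x_k)x_{k+1}$ and its first two directional derivatives are bounded, respectively, by

$$
|\psi'(x_k)x_{k+1}|,\qquad |z_kx_{k+1}|+|\psi'(x_k)z_{k+1}|,\qquad z_k^2+2|z_kz_{k+1}|.
$$

Each has a bounded sum over $k\ge k_0$, by Cauchy–Schwarz. The product rule proves (14). For small $c_1$ and $c_2$, Assumption 1 therefore holds.

Suppose that $x$ is supported on the first $k$ coordinates, where $1\le k<n$. Direct differentiation gives

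$$
\partial_{k+1}F_i(x)=(c_{i,k}-1)\psi'(x_k),\qquad \partial_jF_i(x)=0\quad(j>k+1).
$$

Thus client $i$ cannot pass a coordinate $k$ of its own parity. The gradients at $0$ are supported on coordinate 1. So at most two coordinates are discovered in the first interval, and at most one in each later interval. The output is supported on the first $T+1$ coordinates, and its error is at least $c\Psi(T,\zeta)$.

### D.4 Gradient Noise

This part follows [16]. Take $F_i=f$ and $\omega_0=\sigma/\sqrt H$. Let $k$ be the last nonzero coordinate of a query, with $k=0$ at the origin. If $k<n$, the oracle multiplies coordinate $k+1$ of the gradient by $H$ with probability $1/H$, and by zero otherwise. It is unbiased, with variance at most $H\ell^2a^2\le\sigma^2$.

The number of coordinates discovered in one interval is at most the maximum $Z$ of $N$ binomial variables, each with mean at most one. Since $\mathbb Ee^Z\le Ne^{e-1}$, we have $\mathbb EZ\le\ln N+2$. Take $m=\lceil2T(\ln N+2)\rceil$. By Markov's inequality, the output is supported on the first $m$ coordinates with probability at least $1/2$. Its expected error is at least $c\Psi(T,\sigma/\sqrt H)/\log^2(2N)$. This completes (a).

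### D.5 Proof of Part (b)

The instances in D.1 and D.4 have convex local losses, and $\min\{\Psi,\omega D/T\}$ is also subadditive in $\omega$. It remains to replace D.3. We split the chain by parity, as in [15].

Take $m=4(T+1)$ and $U=\varepsilon\sqrt m$. Let $d^0,d^1\in\mathbb R^m$ collect the even and odd differences. Put

$$
F_i(x)=c_i\,\psi(\|d^{\,i\bmod2}\|)-\psi'(U)x_1/\sqrt m,
$$

where $c_i\le3$ is $N$ divided by the number of clients with the parity of $i$.

The function $\psi(\|\cdot\|)$ is convex. By scaling, its derivatives of orders one, two and three are bounded by $C\ell a$, $C\ell$ and $C\ell/a$. Choose $\ell=c_1\min\{L,\sqrt{Q\zeta},\zeta m/D\}$ and $a=c_2\zeta/\ell$. Then Assumption 1 holds and $U\le a$.

The global loss is

$$
F(x)=\sum_{e=0}^1\Big(\psi(\|d^e\|)-\frac{\psi'(U)}{\sqrt m}\mathbf 1^\top d^e\Big).
$$

Each summand has minimum $-B(U)$, attained when all differences equal $\varepsilon$.

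Each client holds only alternate links, so the output is again supported on the first $T+1$ coordinates. Then $d^e$ has at most $m/4$ nonzero entries, and $\mathbf 1^\top d^e\le\sqrt m\|d^e\|/2$. As $\psi\ge0$, each summand is at least $\frac12(\psi(\|d^e\|)-\psi'(U)\|d^e\|)\ge-B(U)/2$. The error is at least

$$
B(U)\ge\frac{\ell D^2}{48m^2}\ge c\min\{\Psi(T,\zeta),\zeta D/T\}.
$$

### D.6 Proof of Part (c)

Take $F_i=f$, exact gradients, $m=T$ and $\ell=L/(4H)$. Use the even function $\psi$ with $\psi(0)=0$ and

$$
\psi'(d)=\ell\min\{(d-\varepsilon/2)_+,\varepsilon/2\}\qquad(d\ge0).
$$

Then $f$ is $L$-smooth and $B(\varepsilon)=3\ell\varepsilon^2/8$.

Suppose that a broadcast is supported on the first $k$ coordinates. While $|x_{k+1}|\le\varepsilon/2$, all later coordinates have zero gradient, and $|\partial_{k+1}f|\le\ell\varepsilon/2$. In $H$ iterations with $\eta\le1/L$, coordinate $k+1$ moves by at most $\varepsilon/8$. Each interval therefore discovers at most one coordinate. By (13), the error is at least $3LD^2/(256HT^2)$. ∎
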